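# The Price of Optimal Stopping on Nonstochastic Channels in Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A radio that probes before transmitting should wait for a good rate. On stochastic channels, the optimal policy is a threshold stopping rule. We ask whether a radio can compete with the best channel and threshold when an adversary selects the rates. Suppose that a probe and a transmission together occupy $L$ slots, during which the radio sees only the probed rate. We give a scheme whose regret over $T$ slots is $O(T^{1-c/(L^3\log L)})$, for an absolute constant $c>0$. We also prove that every scheme has regret at least $T^{1-1/\lfloor L/2\rfloor-o(1)}$, even with two channels and three rates. Optimal stopping can therefore be learned at a polynomial rate on arbitrary channels, but the minimax exponent is $1-L^{-\Theta(1)}$. No exponent below one holds for all transmission lengths.

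## I. INTRODUCTION

We study sensing/probing/accessing (SPA) by a secondary user. The user probes a channel and learns its current rate. It then either transmits or probes again. A transmission lasts much longer than a probe, so rejecting a poor rate is cheap and accepting it is expensive.

Li *et al.* [1] treated this problem in two settings. For stochastic channels, they use the best single channel with a threshold stopping rule. For nonstochastic channels, their $\epsilon$-SPA scheme has square-root regret, but both the scheme and its benchmark decide to transmit independently of the probed rate. This gives up the gain from probing. Suppose the rate is 1 with probability $1/L$ and near 0 otherwise. A threshold rule earns about $1/(2L-1)$ per slot, whereas a rule that ignores the probe earns at most about $1/L^2$. Later work learns the stopping rule under i.i.d. assumptions [2], [3], [4]. To our knowledge, the regret against stopping rules on nonstochastic channels has remained open.

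We show that, for fixed $L\ge4$, the minimax regret $\rho^*_T$ against the best channel and threshold satisfies

$$T^{\,1-1/\lfloor L/2\rfloor-o(1)}\;\le\;\rho_T^*\;\le\;O\big(T^{\,1-c/(L^3\log L)}\big).$$

The upper bound is polynomial, although competing with general finite-state policies can force regret $\Omega(T/\log^{3/2}T)$ [5]. The lower bound rules out both $\sqrt T$ and the $T^{2/3}$ rate of bandits with switching costs [6]. The timings quoted in [1] correspond to $L$ between about 15 and 100, where the lower exponent ranges from $6/7$ to $0.98$.

The difficulty is that a transmitting radio misses the rates that determine when the benchmark transmits. It thus loses track of the benchmark's schedule, and the adversary can hide that schedule at about $L/2$ nested time scales.

Section II gives the model. Section III presents our scheme, and Section IV proves the lower bound. We discuss related work in Section V and conclude in Section VI.

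## II. SYSTEM MODEL AND PROBLEM

### A. Network and System Model

There are $N$ channels and one secondary user. A slot is the time $t_{sp}$ needed to sense and probe a channel. A transmission takes time $t_a$, and $L=1+t_a/t_{sp}\ge2$ is an integer. An adversary fixes all rates $R_{i,t}\in[0,1]$ in advance. Rate 0 means that the channel is busy.

A radio that is *free* at slot $t\le T$ probes one channel $i$ and sees $R_{i,t}$. It then has two choices:

- It can *skip*, gain nothing, and be free at slot $t+1$.
- It can *transmit*, gain $R_{i,t}$, and be free at slot $t+L$.

It receives no other feedback. Gains are measured in units of $t_a$.

### B. Problem Formulation

Let $\Theta\subset(0,1]$ be a set of $r$ thresholds, such as the rates supported by the hardware. The *rule* $(i,\theta)$ starts free at slot 1, always probes channel $i$, and transmits exactly when the rate is at least $\theta$. Let $g_{i,\theta}$ be its total gain. The regret of a randomized scheme with total gain $g$ is

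$$\rho_T=\max_{i\le N,\ \theta\in\Theta}g_{i,\theta}-E[g].$$

The minimax regret $\rho_T^*$ is the infimum over schemes of the supremum over rates. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $L$, and in Section IV on $\gamma$. The constants $C$ and $C'$ are absolute.

## III. AN SPA SCHEME WITH POLYNOMIAL REGRET

### A. Lanes and Protocol Overview

*1) Lanes:* Until Theorem 4, we fix one rule. Its *state* at slot $t$ is the residue modulo $L$ of its first free slot at or after $t$. If the rate at $t$ meets the threshold, the slot leaves every state unchanged. Otherwise it sends state $t$ to $t+1$ and fixes the others.

A *lane* of an interval $I$ is a run of the rule through $I$ from one of the $L$ states. Its final state is its *exit*. The *rank* $\mathrm{rk}(I)$ is the number of distinct exits. Lanes with distinct exits occupy distinct states throughout $I$ and keep their cyclic order. In particular, every subinterval has rank at least $\mathrm{rk}(I)$.

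For $s\le\mathrm{rk}(I)$, let $A_s(I)$ be the largest average gain of $s$ lanes with distinct exits, and put $V=A_1$. If we take the best lane for each exit and sort these lanes by gain, the first $s$ attain $A_s$. For $1\le s\le k$ and $\lambda\in[0,1]$, define the *targets*

$$U_k=V\cdot\mathbf 1[\mathrm{rk}\ge k],\qquad F^k_{s,\lambda}=\big(\lambda V+(1-\lambda)A_s\big)\mathbf 1[\mathrm{rk}\ge k].$$

These targets and their maxima are subadditive under concatenation of intervals.

A target $\Phi$ is *$a$-attainable* if, for every large integer $q$, some scheme for intervals of length $q^a$ has expected gain at least $\Phi(I)-O(|I|/q)$ on all rate sequences. The scheme must start and end free. By subadditivity, an $a$-attainable target is also $(a+1)$-attainable.

*2) Overview:* We need to attain $U_1=V$. Starting from $U_{L+1}=0$, we decrease $k$. For each $k$, we decrease the number $s$ of lanes being averaged.

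Each construction divides $I$ into *cells* of length $\ell=q^a$. In a cell, the radio can *follow* any chosen lane and learn its exit. It omits a transmission that would overrun the cell, which costs at most 1. Alternatively, it can *listen* by skipping every slot, and so learn all lanes of the cell.

As in label-efficient prediction [7], the radio will listen in cells *sampled* independently with probability $1/q$. This costs at most $|I|/q$ in expectation. If $e_J$ is determined before the sampling coin of cell $J$, then

$$E\sum_J e_J=q\,E\sum_{J\text{ sampled}}e_J.\tag{1}$$

### B. Combining and Improving Targets

**Lemma 1:** Let $\Phi_1,\dots,\Phi_n$ be subadditive and $a$-attainable, possibly for different rules. On an interval $I$ of $M$ cells, some scheme has expected gain at least
$$\max_j\Phi_j(I)-O\big(\ell M/q+\ell\sqrt{Mn\log 2n}\big).$$
In particular, the maximum of two such targets is $(a+2)$-attainable.

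*Proof:* Fix the coins of each of the $n$ schemes in each cell. Their gains form an oblivious bandit problem with rewards in $[0,\ell]$. Exp3 has expected regret $O(\ell\sqrt{Mn\log 2n})$ on it [8]. Average over the coins and use subadditivity. For the last claim, take $M=q^2$. ∎

The next lemma uses random restarts after poor performance, an idea from [5].

**Lemma 2:** If $F^k_{s,\lambda}$ is $a$-attainable and $0<\lambda\le3/4$, then $F^k_{s,\lambda'}$ is $(a+2)$-attainable for $\lambda'=\lambda(1+\frac1{4L})$.

*Proof:* Take $q^2$ cells, assume $\mathrm{rk}(I)\ge k$, and let $D=\sum_JV(J)-V(I)$. Up to $O(|I|/q)$, running the given scheme in every cell earns at least $F^k_{s,\lambda}(I)+\lambda D$.

A second scheme follows a lane. Let $d_J$ be $V(J)$ minus the gain of its current lane in $J$. After a sampled cell, it jumps to a uniformly random state with probability $d_J/\ell$.

Let $Y$ be the best lane of $I$. Each jump lands on $Y$ with probability $1/L$, and the next jump is then made from $Y$. The expected number of jumps from $Y$ is at most $D/(\ell q)$. Hence
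$$\frac{E\sum_Jd_J}{\ell q}=E[\text{number of jumps}]\le L\Big(1+\frac D{\ell q}\Big).$$
The second scheme therefore earns at least $V(I)-(L-1)D-O(|I|/q)$.

Use it with probability $p=\lambda/(\lambda+L-1)$, and use the first scheme otherwise. The terms in $D$ cancel. The weight on $V$ becomes $\lambda+p(1-\lambda)\ge\lambda'$. ∎

### C. Tracking a Set of Lanes

Fix $s\le k$, and define the *baseline*
$$b=U_{k+1}\ \text{ if }s=k,\qquad b=\max\{U_{k+1},F^k_{s+1,3/4}\}\ \text{ if }s<k.$$

Suppose $\mathrm{rk}(I)\ge k$. Call the first $k$ sorted lanes of $I$ *tokens*. Let $S^*$ consist of the first $s$ tokens, and let $Y$ be the first. A cell is *low* if its rank is $k$, and *high* otherwise. Put
$$h(I)=\sum_{J\text{ high}}\big(V(J)-\text{average gain of }S^*\text{ in }J\big).$$

The exits of a low cell are exactly the states of the tokens. After listening to a low cell, the radio can therefore label the tokens and move to any of them. As long as it stays on tokens, it recovers the same labels after every later sampled low cell, by counting cyclically from its own token.

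Call the sampled cells *rounds*. The *excess* $x_t(j)\in[-1,1]$ of token $j$ in round $t$ is its gain in that cell minus the baseline, divided by $\ell$. The radio can compute the excess of its current token.

---

**Algorithm 1** Tracking Scheme

**Parameters:** $\lambda\in\{0,1/2\}$, $M=q^{14}$ cells, and $B=q^8$. The *checkpoints* are the ends of low rounds number $1,B+1,2B+1,\dots$

**Initialization:** The radio is *out*.

1. Listen in sampled cells. In other cells, run the scheme for $b$ when out, and follow the current token otherwise.
2. When out at a checkpoint, start a *visit* with probability $1/q$. Draw a uniformly random set $S$ of $s$ tokens. Draw a cap $\Gamma$ with $\Pr(\Gamma>z)=\sqrt{B/z}$ for $z\ge B$.
3. At the start of the visit and after each low round, draw a token $j\in S$ with probability $(1-\lambda)/s+\lambda p(j)$. Keep it through the next low round.
4. Compute $p$ by exponential weights on $S$, with learning rate $B^{-1/2}$, restarted at each checkpoint. Use only low rounds, with estimates $x_t(j)\mathbf 1[j\text{ drawn}]/\Pr(j\text{ drawn})$.
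5. Let $P$ be the total excess in the rounds of the visit. Go out as soon as $P<-B$ or $P\ge\Gamma$.

---

If its observations contradict $\mathrm{rk}(I)\ge k$, the radio skips the rest of $I$.

**Lemma 3:** If $b$ is $a$-attainable and $\mathrm{rk}(I)\ge k$, Algorithm 1 has expected gain at least
$$F^k_{s,\lambda}(I)-\lambda s\,h(I)-O(|I|/q).$$

*Proof:* Condition on the sampled cells, and let $n\le M$ be their number. In a high round, $b=V$, so every excess is nonpositive. In a low round, every set $W$ of $s+1$ tokens satisfies
$$\tfrac34\max_jx_t(j)+\tfrac14\operatorname{avg}_{j\in W}x_t(j)\le0.\tag{2}$$

*Routes.* For each set $S$, run lines 3–4 independently from the first checkpoint to the end. Let $Z_S(t)$ be the cumulative excess of this *route*, taken to be zero up to that checkpoint. Write $Z=Z_{S^*}$. Lines 3–4 restart at checkpoints and treat labels symmetrically. We may therefore view every visit as following one of these routes, drawn in advance.

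Let $\bar x_t$ be the average excess of $S^*$. The estimates in line 4 are unbiased and bounded by $2s$. Exponential weights thus has expected regret $O(\sqrt B)$ between checkpoints [9]. In a high round, each token has probability at most $(1-\lambda)/s+\lambda$. Consequently,
$$E\,Z(n)\ge\sum_t\big[(1-\lambda)\bar x_t+\lambda x_t(Y)\big]+\lambda s\sum_{t\text{ high}}\bar x_t-O(M/q^2).\tag{3}$$

If $S\ne S^*$, choose a set $W$ of $s+1$ tokens in $S\cup S^*$. The two routes together put weight at least $1/(2s)$ on each token of $W$. In a low round, the conditional mean increment of $Z_S+Z$ is therefore at most $\frac12\operatorname{avg}_Wx_t+\frac32\max_jx_t(j)$, which is nonpositive by (2). Its increments in high rounds are always nonpositive. By Azuma's inequality, except with probability $O(M^2)e^{-\Omega(q^2)}$,
$$Z(v)-Z(t)\le B+Z_S(t)-Z_S(v)\quad\text{for all }S\ne S^*,\ t\le v.\tag{4}$$
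The exceptional event contributes $O(1)$ to our expectations. Fix routes satisfying (4).

*Visits.* Let $\underline Z(t)=\min_{t\le t'\le n}Z(t')$. This function is nondecreasing, and its total increase is at least $Z(n)$. It can increase on $[u,v]$ only if the minimum defining $\underline Z(u)$ is attained there. Its increase $\Delta$ on $[u,v]$ therefore satisfies
$$\Delta\le Z(v)-\min_{u\le t\le v}Z(t).\tag{5}$$

Consider a visit from $u$ to $v$. Throughout the visit, $P\ge-B-1$. If $S=S^*$, then (5) gives $P(v)-\Delta\ge-B-1$.

If $S\ne S^*$, let $p^*$ be the maximum that $P$ would reach in this visit without a cap. There are two cases.

- If $\Gamma\le p^*$, the visit ends at a running maximum. Then $P(v)\ge\Gamma$, and (4) and (5) give $\Delta\le B$.
- If $\Gamma>p^*$, then $P(v)\ge-B-1$ and $\Delta\le p^*+2B+1$.

For $p^*\ge B$, we have
$$E[\Gamma;\Gamma\le p^*]=\sqrt{Bp^*}-B,\qquad p^*\Pr(\Gamma>p^*)=\sqrt{Bp^*}.$$
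Thus $E[P(v)-\Delta]\ge-O(B)$, and this also holds when $p^*<B$. The expected number of visits is at most $(n/B+1)/q$.

*Time spent out.* The time spent out between consecutive checkpoints is an interval $[u,v]$ ending at the later checkpoint. Suppose $\underline Z$ increases there. Since $Z$ rises by at most $B$ on any part of this interval, $\Delta\le B$. For the same reason, $Z(t)\ge Z(v)-B$ for every $t\ge v$.

A visit started at $v$ with $S=S^*$ and $\Gamma>M$ therefore never ends. Such a visit starts with probability at least $q^{-1}2^{-k}q^{-3}$. The expected number of these intervals is thus $O(q^4)$. Including the time after the last checkpoint, the expected increase of $\underline Z$ while out is $O(Bq^4)=O(M/q^2)$.

Altogether, the radio's expected total excess in sampled cells is at least $E\,Z(n)-O(n/q+M/q^2)$, where being out counts as zero. Apply (3), average over the samples, and use (1) and $E\,n=M/q$. Multiplying by $\ell$ and adding back the baselines proves the lemma. ∎

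### D. The Regret Bound

**Theorem 4:** For every $L\ge2$, there are $\alpha\le CL^3\log L$ and a scheme such that, on all rate sequences,
$$\rho_T=O\big(T^{1-1/\alpha}(Nr\log 2Nr)^{1/\alpha}\big).$$

*Proof:* Suppose $U_{k+1}$ is attainable. For $s=k,k-1,\dots,1$, we attain $F^k_{s,3/4}$ in four stages.

1. The baseline $b$ is attainable, by Lemma 1 and the previous value of $s$. Lemma 3 with $\lambda=0$ then attains $F^k_{s,0}$.
2. Lemma 1 attains $\max\{U_{k+1},F^k_{s,0}\}$. Take cells long enough for both this target and $b$. When $\mathrm{rk}(I)\ge k$, attaining this target in every cell earns at least $A_s(I)+h(I)-O(|I|/q)$.
3. On the same cells, use Algorithm 1 with $\lambda=1/2$ with probability $2/(s+2)$. Otherwise use the scheme of stage 2. The terms in $h(I)$ cancel, and we attain $F^k_{s,1/(s+2)}$.
4. At most $C'L\log L$ applications of Lemma 2 raise $\lambda$ to at least $3/4$.

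For $s=1$, the resulting target is $U_k$. Each application of a lemma adds at most 14 to $a$, and there are at most $L^2$ pairs $(k,s)$. Hence $V=U_1$ is $a$-attainable with $\alpha:=a+2\le CL^3\log L$.

The gain of a rule is at most its own target $V$. Applying Lemma 1 to all $Nr$ rules gives
$$\rho_T=O\big(T/q+\sqrt{Tq^aNr\log 2Nr}+q^a\big).$$
Take $q=\lfloor(T/(Nr\log 2Nr))^{1/\alpha}\rfloor$. If this $q$ is bounded by a constant, the claim is trivial. ∎

### E. Further Discussions

*1) Other rules:* The proof uses only that a rule chooses its channel from the slot index, and decides from that index and the current probe. It therefore also covers any finite family of hopping sequences and time-varying thresholds.

*2) Listening while transmitting:* Suppose the radio could see its current channel in every slot. It could then treat the $L$ lanes as experts with constant switching cost, and obtain regret $O(\sqrt{|I|})$ [10]. Then $V$ would be 2-attainable, giving regret $O(T^{3/4})$ for every $L$ when $N$ and $r$ are fixed. The next section shows that this is impossible in the actual model.

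## IV. PERFORMANCE LIMITS OF ALL SPA SCHEMES

Let $K=\lfloor L/2\rfloor\ge2$, fix $0<\gamma<1/K$, and let $M$ be a large power of two. Until Theorem 9, there is one channel, and "the rule" has threshold $1/2$. It suffices to consider deterministic schemes that never transmit at rate 0, since such a transmission can be simulated by skipping.

We build a rate sequence in which lanes have slightly different means that the radio cannot exploit. Each additional lane multiplies the length of this sequence by about $M$.

### A. Moving Lanes

A *frame* consists of $L$ slots, with phases $0,\dots,L-1$. A *step* of width $w\le K$ with move vector $\beta\in\{0,1\}^w$ consists of two frames. For $0\le i<w$, the *live* phases are $2i+\beta_i$ in the first frame and $2i$ in the second. Live slots have rate $1/2$ or 1. All other slots have rate 0.

A radio starts a step in *position* $p$ if its first free phase is $2p$. The rule moves from position $p$ to $p+\beta_p\pmod w$. Every scheme leaves the step in a position below $w$.

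The radio *inspects* the step if $p\le w-2$ and it probes phase $2p+2$ of the first frame. Suppose all live rates are 1. Then its history and $\beta_p$ determine whether it inspects. If it does not, it sees no other coordinate of $\beta$.

**Lemma 5:** Suppose all live rates are 1 and $\beta=(c,\dots,c)$. A radio going from position $p<w$ to position $p'$ satisfies
$$\text{gain}+\frac{p-p'}w\le2-\frac{c+\mathbf 1[\text{inspects}]}w.$$
The rule never inspects and attains equality.

*Proof:* If the radio transmits in both frames, then $p'\ge p+c+\mathbf 1[\text{inspects}]$. Otherwise its gain is at most 1, while $p'\ge0$ and $p\le w-1-\mathbf 1[\text{inspects}]$. The rule gains 2 and has $p'=p+c$, unless $p=w-1$ and $c=1$. In that case it gains 1 and has $p'=0$. ∎

### B. Hiding a Better Lane

Let $m\ge2$ and $w=m+1$. An *arrangement* places tokens $A\in\mathbb Z_m$ in cyclic order on the positions $\mathbb Z_w$. The empty position is the *decoy*. It lies in some *gap* $g$, between tokens $g$ and $g+1$.

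Mark one position as the *bonus*, and let $\xi_A$ be the position of token $A$ minus the bonus position. Then
$$\xi_{A+1}=\xi_A+1+\mathbf 1[g=A].\tag{6}$$
Up to rotation there are $mw$ marked arrangements, indexed by $(g,\xi_g)$.

For small $y\ge0$, define a distribution on $\mathbb Z_w$ by $Q_y(0)=1/w+y$ and $Q_y(i)=1/w-y/m$ for $i\ne0$. The next lemma makes the view from each token depend only on that token's own parameter.

**Lemma 6:** For small $\kappa$ and every $y\in[0,2\kappa]^m$, there is a distribution on marked arrangements under which each $\xi_A$ has law $Q_{y_A}$ and each outcome has probability $(1\pm O(\kappa))/(mw)$.

*Proof:* For each $A$, solve
$$f(A,i)-f(A,i-1)=Q_{y_A}(i)-Q_{y_{A+1}}(i+1),\qquad\sum_if(A,i)=1/m.$$
The prescribed differences sum to zero over $i$ and are $O(\kappa)$. So a solution exists, and $f=1/(mw)\pm O(\kappa)$.

Set $\Pr(g=A,\xi_A=i)=f(A,i)$. By (6),
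$$\Pr(\xi_{A+1}=i+1)=\Pr(\xi_A=i)-f(A,i)+f(A,i-1).$$
Thus $\Pr(\xi_A=i)-Q_{y_A}(i)$ is invariant under $(A,i)\mapsto(A+1,i+1)$. Since $m$ and $w$ are coprime, it is constant. It sums to zero, so it vanishes. ∎

We next mask a token's own parameter. Multiscale noise serves this purpose in [5], [6]. We use the Laplace tree noise of differential privacy [11].

Let $\kappa$ be a fixed negative power of $M$. Give each dyadic interval $D\subseteq\{1,\dots,M\}$ an independent variable $\Lambda_D$ with density proportional to $e^{-|\Lambda_D|/\kappa^2}$. For $z\in[-\kappa^3,\kappa^3]^m$, put
$$\zeta_j=\sum_{D\ni j}\Lambda_D,\qquad y_{j,A}=\operatorname{clip}_{[0,2\kappa]}(\kappa+\zeta_j+z_A).\tag{7}$$
Clipping requires $|\zeta_j|>\kappa/2$, so its expected effect is smaller than every power of $1/M$.

In the *hidden walk*, a player occupies an unseen token $a_j$ in period $j$. A fresh marked arrangement is drawn from Lemma 6 with parameter $y_j$. The player sees $\xi_{a_j}$, chooses $r_j\in\{0,\dots,m\}$, and moves $r_j$ positions forward. If it lands on the decoy, a fair coin sends it to one of the two adjacent tokens. The token $a_1$ and the player's private coins are independent of $z$ and of all these draws.

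**Lemma 7:** For every player and every $n\le M$, the laws of $a_n$ under $z$ and under $z=0$ are within total variation distance $O(\delta)$, where $\delta=\kappa\log^3M$.

*Proof:* Fix $a_1$ and the private coins, and let $H=\lceil\log^2M\rceil$. A *view* $v=(o_1,\dots,o_{n-1})$ lists the player's observations and determines its choices. Call $j$ a *hop* if $r_j\ne0$. The probability of a view and a path $a=(a_1,\dots,a_n)$ is
$$P_z(v,a)=E_\Lambda\prod_{j<n}Q_{y_{j,a_j}}(o_j)\,T_j,$$
where $T_j$ is the probability of moving from $a_j$ to $a_{j+1}$, given $o_j$, $r_j$ and $y_j$.

If $r_j=0$, then $T_j=D_0(a_{j+1}-a_j)$, where $D_0$ is the point mass at zero. At a hop, Lemma 6 gives
$$T_j=(1\pm O(\kappa))\,D_{r_j}(a_{j+1}-a_j),$$
where $D_r$ is the law of the displacement when the gap is uniform. For $r\ge1$, this law is supported on $\{r-1,r\}\subseteq\mathbb Z_m$. Both values have probability at least $1/(2m)$, because the player hits the decoy with probability $1/m$. Its nontrivial Fourier coefficients are therefore bounded away from 1 in modulus. A convolution of $H$ such laws is within $e^{-\Omega(H)}$ of uniform.

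Every suffix of $\{1,\dots,M\}$ is a disjoint union of $O(\log M)$ dyadic intervals. Consider adding to $\zeta$ a step function with at most $H+1$ jumps, each of size at most $2\kappa^3$. This is achieved by translating $\Lambda$ by a vector of $\ell_1$ norm $O(\kappa^3H\log M)$. The density changes everywhere by a factor $1\pm O(\delta)$.

If $v$ has fewer than $H$ hops, absorb the step function $z_{a_j}$ into $\zeta_j$. This gives $P_z(v,a)=(1\pm O(\delta))P_0(v,a)$.

Otherwise, let $j_0$ be the $H$th hop from the end, and fix $a_1,\dots,a_{j_0}$. Absorb $z_{a_j}\mathbf 1[j>j_0]$ into $\zeta_j$, which leaves the earlier factors unchanged. Up to a factor $1\pm O(\delta)$, the probability of the remaining path is proportional to $\prod_{j\ge j_0}D_{r_j}(a_{j+1}-a_j)$. Given such a view, $a_n$ is thus within $O(\delta)$ of uniform, under both $z$ and 0.

By the first case, the total probabilities of the second case under $z$ and 0 differ by $O(\delta)$. The lemma follows. ∎

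### C. The Nested Construction

**Lemma 8:** Let $d\ge0$, $m\ge2$ and $m+d\le K$. There is $c>0$ such that the following holds for all large $M$ and all $\sigma\in[M^{-2},M^{-1-(d+1)\gamma}]$.

There are numbers $n=\Theta(M^{d+2+\gamma})$, $\nu=\Theta(n)$ and $\mu$. For each $x\in[-\sigma,\sigma]^m$, there is a random sequence $G(x)$ of $n$ steps, the last of width $m$. With $\mathcal E=\sigma nM^{-c}$:

(a) The rule entering in position $i<m$ leaves in position $i$. Its expected gain is at least $\mu+\nu x_i-O(\mathcal E)$.

(b) For each scheme there is a distribution $\pi$ on $\{0,\dots,m-1\}$ such that, for every $x$, its expected gain is at most $\mu+\nu\langle\pi,x\rangle+O(\mathcal E)$.

*Proof:* We use induction on $d$. In (b), we may assume that the scheme starts free.

*1) Base case:* Take $n=\lceil M^{2+\gamma}\rceil$ steps of width $m$, with $\beta=0$. Independently, each slot of phase $2i$ has rate 1 with probability $1/L+2x_i$, and rate $1/2$ otherwise. Then (a) holds with $\nu=2n$ and $\mu=n(1+1/L)$.

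Suppose a scheme leaves $u$ frames without a transmission. Each transmission covers $m$ live slots, except possibly the last. The scheme therefore skips at most $m(u+1)$ live slots.

A rate is independent of the decision to probe it. Write the gain as the sum of the probed live rates minus the sum of the skipped ones. Its expectation is then at most the expected sum of the means of the used slots, plus $1/(2L)+\sigma\le1/(2m)$ for each skipped live slot. This surplus is at most $(u+1)/2$.

Let $i_f$ be the position used in frame $f$, or 0 if there is none. Every mean is at least $1/2$, so the expected gain is at most $\mu+E\sum_fx_{i_f}+1/2$. By Pinsker's inequality, the laws of $G(x)$ and $G(0)$ are within $O(\sigma\sqrt n)=O(M^{-\gamma/2})$. Take $\pi$ to be the average law of $i_f$ under $G(0)$, and $c=\gamma/2$.

*2) Construction for $d\ge1$:* Let $w=m+1$. Use primes for the objects given by the case $(d-1,w)$. Set
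$$\kappa=M^{-\min\{c',\gamma/4\}/4},\qquad\sigma'=\sigma/\kappa^3,\qquad z=x/\sigma'.$$
Then $\sigma'$ lies in the range allowed for $d-1$. Draw $y_1,\dots,y_M$ by (7). For each $j$, draw a marked arrangement from Lemma 6, and call its gap $g_j$. Initially token $i$ is in position $i$. Each of $M$ periods consists of a window followed by an inner sequence.

The *window* has $n'$ steps of width $w$, with all live rates equal to 1. An *ordinary* step $t$ has $\beta=(c_t,\dots,c_t)$ for a fresh fair bit $c_t$, and rotates the arrangement. One step $\tau$ is *secret*. Its index is geometric with parameter $\eta=M^{\gamma/2}/n'$, capped at $n'$.

The secret step merges the decoy with an adjacent token, chosen by a fair coin, and opens a new decoy in gap $g_j$. To realize this, let $(p,p+1)$ be the positions to be merged. Let $(p',p'+1)$ be the adjacent positions that separate tokens $g_j$ and $g_j+1$, counting the old decoy with its chosen token. Then $p'\ne p$. Set $\beta=1$ on the cyclic arc from $p'+1$ to $p$, and $\beta=0$ elsewhere.

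After the window, the marked arrangement specifies a bonus position $B_j$. The *inner sequence* is a fresh copy of $G'(\sigma'\mathbf e_{B_j})$, where $\mathbf e_i$ is the $i$th unit vector. By (a), it preserves all positions.

After the last period, we return the tokens to their initial positions. Lift their positions to integers $u_0<\dots<u_{m-1}<u_0+w$, with $0\le u_0<w$. Then $i\le u_i\le w+i$. For $w$ steps, advance each token $i$ until it reaches $w+i$. The tokens never collide. Finish with one step of width $m$ and $\beta=0$. These final steps contribute $O(1)$ gain, and $n=2Mn'+w+1$.

*3) Accounting:* Put
$$W=n'\Big(2-\frac1{2w}\Big),\qquad\nu=M\nu',\qquad\mu=M\Big(W+\mu'+\nu'\sigma'\Big(\frac1w+\kappa\Big)\Big).$$
Summing Lemma 5 shows that the rule gains $W\pm O(1)$ per window in expectation. Token $i$ holds the bonus with probability $1/w+E\,y_{j,i}$. By (7) and induction, the rule gains at least $\mu+\nu x_i-O(M\mathcal E'+M)$.

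Now fix a scheme, and let $N_0$ count the ordinary steps that it inspects. Its history before inner sequence $j$ determines a scheme for that sequence. Let $\pi_j$ be the distribution that (b) assigns to this scheme. Lemma 5 and induction bound the total expected gain by
$$M(W+\mu')+\nu'\sigma'E[X]-\frac{E[N_0]}w+O(M\mathcal E'+M),\tag{8}$$
where $X=\sum_j\pi_j(B_j)\in[0,M]$. We estimate $E[X]$ through two modifications of the process.

*4) Removing inspections:* In the first modification, a radio in position $p$ at a secret step is shown the move vector $(\beta_p,\dots,\beta_p)$. The tokens still move according to $\beta$. This process agrees with the real one until a secret step is inspected.

Consider a step $t<n'$ of a real window, given $\tau\ge t$ and the past. Let $\iota_0$ and $\iota_1$ indicate whether the radio would inspect when $\beta_p=0$ and when $\beta_p=1$. The step is secret and inspected with probability at most $\eta(\iota_0+\iota_1)$. It is ordinary and inspected with probability $(1-\eta)(\iota_0+\iota_1)/2$. Hence
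$$\Pr(\text{some secret step is inspected})\le4\eta E[N_0]+M(1-\eta)^{n'-1}.$$
The last term is smaller than every power of $1/M$. Moreover,
$$4\eta M\nu'\sigma'=O(\sigma'M^{1+\gamma/2})=O(M^{-\gamma/2}).$$
The term $-E[N_0]/w$ in (8) therefore pays for the change in $\nu'\sigma'E[X]$, up to a negligible error.

*5) Removing the secret bit:* In the modified process, let $\mathbf c=(c_t)$ be the bits shown in window $j$, and let $p_t$ be the radio's position at step $t$. Put
$$u_t=p_t-\sum_{t'<t}c_{t'}\pmod w,\qquad u=u_\tau.$$
Condition on the earlier periods and on all marked arrangements and merging coins. Then $u_t$ is a function of $c_1,\dots,c_{t-1}$. Since ordinary steps are rotations, the bit shown at step $\tau$ is a function $\varphi(u)$.

Let $a_j$ be the token that was in position $u$ at the start of the window. If that position was the decoy, let $a_j$ be the token that absorbs it. Token $a_j$ ends the window in position $h_j=u+\sum_tc_t$. Together with $g_j$, this determines the new arrangement. The window thus affects the future only through $(\mathbf c,u)$.

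In the second modification, all bits are fair and independent of $\tau$. The process continues from $(\mathbf c,u)$ by the same formulas. The probabilities of $(\mathbf c,u)$ in the two modified processes differ by
$$2^{-n'}\sum_t\Pr(\tau=t)\,\mathbf 1[u_t=u]\,\big(2\cdot\mathbf 1[c_t=\varphi(u)]-1\big).$$
Under fair bits, the summands are martingale differences. By Cauchy–Schwarz, the total variation distance is at most
$$w\Big(\sum_t\Pr(\tau=t)^2\Big)^{1/2}\le w\sqrt\eta.$$
Over all $M$ windows, it is $O(M\sqrt\eta)=O(M^{-\gamma/4})$.

*6) Reduction to the hidden walk:* A player of the hidden walk can simulate the radio in the second modification without knowing $x$. It draws $\mathbf c$ and $\tau$ privately, and so knows $h_j$. On seeing $\xi_{a_j}$, it computes $B_j=h_j-\xi_{a_j}$. It then generates the inner sequence and the next window. The value $u$ of that window determines its move $r_j=u-h_j\pmod w$.

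Both $\pi_j$ and $h_j$ are fixed before $\xi_{a_j}$ is drawn. The largest atom of $Q_y$ is $1/w+y$, so
$$E\,\pi_j(B_j)\le1/w+E\,y_{j,a_j}.$$
Let $\pi$ be the average over $j$ of the law of $a_j$ when $z=0$. By (7) and Lemma 7,
$$\sigma'E[X]\le M\big(\sigma'(1/w+\kappa)+\langle\pi,x\rangle+O(\sigma\kappa\log^3M)\big).$$

Substitute this into (8). The total error, in both (a) and (b), is
$$O\big(M\mathcal E'+M+\nu\sigma'M^{-\gamma/4}+\nu\sigma\kappa\log^3M\big)=O(\sigma n\kappa\log^3M).$$
Choosing $c$ so that $M^{-c}=\sqrt\kappa$ completes the induction. ∎

### D. The Lower Bound

**Theorem 9:** Let $L\ge4$, $N\ge2$ and $1/2\in\Theta$. For every $\gamma>0$, every scheme has regret
$$\Omega\big(T^{\,1-1/\lfloor L/2\rfloor-\gamma}\big)$$
on some sequence of rates in $\{0,1/2,1\}$.

*Proof:* We may assume $\gamma<1/K$. Apply Lemma 8 with $m=2$, $d=K-2$ and $\sigma=M^{-1-(K-1)\gamma}$. Take the largest power of two $M$ for which $(2n+1)L\le T$. Then $T=\Theta(n)=\Theta(M^{K+\gamma})$.

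Choose an active channel uniformly from $\{1,2\}$, and an independent fair bit $Y$. All other channels have rate 0 throughout. In its first frame, the active channel has rate 1 at phase 2, rate $1-Y$ at phase 0, and rate 0 elsewhere. It continues with $G(\sigma\mathbf e_Y)$, followed by zeros.

The rule on the active channel enters $G$ in position $Y$. Its expected gain is at least $\mu+\nu\sigma-O(\mathcal E)$.

Fix the scheme's coins, and tell it the active channel after slot 1. With probability at least $1/2$, its first probe missed that channel. Its scheme for $G$ then does not depend on $Y$, so $\langle\pi,\sigma\mathbf e_Y\rangle$ has mean $\sigma/2$. In the other case, this quantity is at most $\sigma$. By Lemma 8(b), its expected gain is at most $\mu+\frac34\nu\sigma+O(\mathcal E)$.

The average regret is therefore at least $\nu\sigma/4-O(\mathcal E)=\Omega(\sigma T)$. Finally, $\sigma=\Omega(T^{-1/K-\gamma})$, because
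$$\frac{1+(K-1)\gamma}{K+\gamma}\le\frac1K+\gamma.\qquad∎$$

## V. RELATED WORK

Threshold rules are the standard solution to channel probing with known statistics; see Shu and Krunz [12]. Liu and Liu [2] pointed out that regret against a fixed channel ignores the gain from stopping, and obtained sublinear regret against stopping policies on i.i.d. channels. Boursier *et al.* [3] and Neely [4] learn to maximize reward per unit time from i.i.d. tasks. Li *et al.* [1] introduced the nonstochastic SPA problem studied here, with the weaker benchmark described in Section I. Their bounds are consistent with Theorem 9.

The closest theoretical work is that of Feige, Koren and Tennenholtz [5]. Against general finite-state policies under bandit feedback, they proved regret bounds $O(T\log\log T/\log^{1/4}T)$ and $\Omega(T/\log^{3/2}T)$. Our hidden walk is modeled on their hidden bandit. Their lower bound does not transfer to SPA, where the radio can pay to observe all lanes and the lanes keep their cyclic order. Theorem 4 exploits these two properties. The construction of Lemmas 6–8 is needed to prove hardness despite them.

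Emek *et al.* [13] compete with stateful pricing policies under adversarial arrivals. Their learner sees the state transition function after each round, even in the bandit version. A transmitting radio lacks exactly this information. Bandits with switching costs have regret exponent $2/3$ [6]. Lemma 1 is the usual batching reduction [14], and the random cap in Algorithm 1 is related to the mixtures of stopped strategies in [15].

## VI. CONCLUSIONS

A secondary user can match the throughput of the best stopping rule without statistical assumptions. For fixed $N$ and $r$, the worst-case time needed to come within $\varepsilon$ of that throughput is $(1/\varepsilon)^{L^{\Theta(1)}}$ as $\varepsilon\to0$. The ratio of transmission time to probing time thus governs the exponent of learning.

Our bounds concern expected regret against an oblivious adversary. Their constants grow quickly with $L$, and the scheme is not intended for deployment. The exponent of $1/\varepsilon$ lies between $\lfloor L/2\rfloor$ and $CL^3\log L$, and its exact order remains open.
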